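\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}^2}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{No optimally sparse frame beats wavelets in\\ Fourier compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
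\maketitle

\begin{abstract}
Shearlets and curvelets approximate cartoon-like images with $s$ terms up to an $L^2$ error of about $s^{-1}$, against $s^{-1/2}$ for wavelets. Alberti, Felisi and G\"uleken recently gave evidence that, for shearlets, this advantage disappears when the image is recovered from $m$ Fourier samples by $\ell^1$-analysis minimization. We ask whether a better frame could restore it.

We prove that optimal sparsity itself forces the loss. For every frame that sparsifies cartoon-like images at the optimal rate, and for every set of $m$ frequencies, the worst-case error of $\ell^1$-analysis minimization is at least $m^{-1/2-o(1)}$, which is the wavelet rate. Hence $s^{2-o(1)}$ samples are necessary to reach the accuracy of the $s$-term approximation. Nothing is assumed about the shape, localization, coherence or redundancy of the frame, and the bound concerns the actual error on actual cartoon-like images.

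Neither the Fourier measurements nor the $\ell^1$ method impose this barrier on their own. We construct an explicit convex regularizer, and from it a Parseval frame depending on $m$, that recovers all cartoon-like images from $m$ Fourier samples with error at most $m^{-3/4+o(1)}$, with no lower bound on the curvature of the edges. Thus wavelets can be beaten, but only by frames that give up optimal sparsity.
\end{abstract}

\section{Introduction}

\subsection{Sparsity and Fourier sampling}

Compressed sensing recovers a signal from few linear measurements by minimizing the $\ell^1$ norm of its coefficients in a sparsifying system \cite{CRT,Don06}. For Gaussian measurements, the choice of this system is a question of approximation theory. With any finite Parseval frame, about $s$ measurements (up to a logarithm) give an error controlled by the best $s$-term approximation of the coefficients \cite{CENR}. A sparser frame therefore comes with a better guarantee.

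In magnetic resonance imaging and related modalities, the measurements are Fourier coefficients. The interaction between the frame and the measurements then matters, and the frequencies must be drawn from a suitable nonuniform density \cite{KW}. It is no longer clear that the sparsest frame is the best one.

\subsection{Wavelets, shearlets and general frames}

The standard test case is the class of cartoon-like images, which are $C^2$ away from a $C^2$ edge. Their $s$-term approximation error in $L^2$ is of order $s^{-1/2}$ for wavelets. Up to logarithms, it is of order $s^{-1}$ for curvelets and shearlets \cite{CD,GL,KL11}, and this exponent is optimal \cite{Don01}. Since wavelet recovery needs $m\approx s$ Fourier samples, again up to logarithms \cite{KW}, the benchmark error is
\begin{equation}\label{eq:bench}
m^{-1/2},
\end{equation}
and one would hope to obtain $m^{-1}$ with a directional frame.

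Recovery theorems for redundant frames \cite{KNW,Poon,AS} involve the local coherence and a localization factor. Alberti, Felisi and G\"uleken \cite{AFG} examined these quantities for cone-adapted shearlets. They found that, even if the localization factor were bounded, the resulting sufficient condition would be $m\gtrsim s^2$, which leads back to \eqref{eq:bench}. Their experiments point in the same direction. A sufficient condition is not a lower bound, however. Their work leaves open whether the loss comes from the method of proof, from the sampling density, or from the particular construction of shearlets.

In the positive direction, Kutyniok and Lim \cite{KL18} obtained an almost optimal rate with dualizable shearlets and a specially designed decoder, for edges whose curvature does not vanish. Nearly optimal Fourier sampling rates are also known for univariate piecewise smooth functions \cite{ABK} and for Besov balls \cite{Siegel}. In the negative direction, Genzel, Kutyniok and M\"arz \cite{GKM} showed that analysis sparsity alone predicts the phase transition for Gaussian measurements poorly, and Giryes, Plan and Vershynin \cite{GPV} proved lower bounds for the robust recovery of cosparse vectors. We know of no earlier lower bound for $\ell^1$ recovery of cartoon-like images that holds for a class of frames defined only by their approximation rate.

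\subsection{Main contributions}

Our first result, Theorem~\ref{thm:lower}, shows that the phenomenon observed in \cite{AFG} is real and is shared by \emph{every} optimally sparse frame, whether designed or learned. For any such frame, any $\varepsilon>0$, large $m$ and any $m$ frequencies, there is a cartoon-like image $f$ for which every $\ell^1$-analysis reconstruction $g$ satisfies
\[
\|g-f\|_2\ge m^{-1/2-\varepsilon}.
\]
In particular, the condition $m\gtrsim s^2$ is necessary, up to an arbitrarily small loss in the exponent.

The proof compares a nearly straight edge with a slightly blurred copy of it. A frame that is optimal for the smooth parts of an image can have only few elements with substantial low-frequency content. A frame must also spend a definite amount of $\ell^1$ norm on the small wiggles of an edge, and it cannot do so with these few elements alone. It follows that blurring lowers the $\ell^1$ norm. If the blur is narrower than $1/m$, and the frame is also optimal for edges, then the $m$ samples can be restored at a cost smaller than this gain. The minimizer therefore cannot be close to the true image.

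Our second result, Theorem~\ref{thm:upper}, shows that the sparsity hypothesis is what creates the obstruction. There are Parseval frames for which the same decoder satisfies
\[
\|g-f\|_2\le m^{-3/4+\varepsilon}
\]
for all cartoon-like images simultaneously, including those with straight edges. These frames discretize an explicit regularizer, whose main term is the total variation of a high-pass filtered image.

We use several known ideas. The hypercube of edge perturbations comes from \cite{Don01}, and the $\ell^1$ cost of matching given data is the quantity behind the quotient property of \cite{Woj}. For the upper bound, we apply a theorem of Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT} at each dyadic scale, as in \cite{Siegel}. We combine it with a Bregman distance estimate \cite{BO} and a certificate with a quadratic peak, as in super-resolution \cite{CF}. The possibility of locating edges below the resolution of the data is well known for cell averages; see \cite{CDMS}.

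\subsection{Structure of the paper}

Section~\ref{sec:setting} fixes the setting and states the results. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. The appendices contain an interpolation lemma, some Fourier estimates, and the passage from the regularizer to a frame.

\section{Compressed sensing with optimally sparse frames}\label{sec:setting}

\subsection{Images and frames}

Let $Q=[0,1]^2$. Functions on $Q$ are extended by zero, and $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}\,dx$.

\begin{definition}[Cartoon-like images]\label{def:cartoon}
Fix $A,\rho_*>0$. A set $B\subseteq[\rho_*,1-\rho_*]^2$ is \emph{admissible} if it is a translate of $\{r(\cos\theta,\sin\theta):0\le r\le\rho(\theta)\}$, where $\rho$ is $2\pi$-periodic, of class $C^2$, and satisfies $\rho\ge\rho_*$ and $|\rho''|\le A$. The class $\cE$ consists of the functions $f=f_0+f_1\chi_B$, where $B$ is admissible and $f_0,f_1\in C^2(\R^2)$ are real, supported in $Q$, and of $C^2$ norm at most one.
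\end{definition}

This is the class of \cite{CD,GL}, with a margin $\rho_*$ that excludes degenerate shapes. We assume throughout that $\rho_*$ is sufficiently small in terms of $A$; see Section~\ref{sub:test}. Our lower bounds remain valid for any larger class.

Let $\{\psi_i\}_{i\in I}$ be a finite or countable frame for a closed subspace $\cH\subseteq L^2(Q)$. The analysis operator $Dg=(\langle g,\psi_i\rangle)_{i\in I}$ is defined on all of $L^2(Q)$. Multiplying $D$ by a constant does not change the minimizers below, so we normalize the upper frame bound:
\begin{equation}\label{eq:frame}
A_D\|g\|_2^2\le\|Dg\|_2^2\le\|g\|_2^2,\qquad g\in\cH.
\end{equation}
The second inequality then holds on $L^2(Q)$.

\begin{definition}[Optimal sparsity]
A frame for $L^2(Q)$ is \emph{optimally sparse} if for every $p>2/3$ there is $K<\infty$ such that
\begin{equation}\label{eq:sparse}
\sup_{f\in\cE}\|Df\|_p\le K.
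\end{equation}
\end{definition}

Equivalently, the $\ell^2$ norm of all but the $s$ largest coefficients is at most $s^{-1+o(1)}$, uniformly on $\cE$. Restricting a frame for $L^2(\R^2)$ to $Q$ gives a frame for $L^2(Q)$ with the same coefficients. Curvelets \cite{CD}, bandlimited shearlets \cite{GL} and compactly supported shearlets \cite{KL11} are therefore examples.

\subsection{The recovery problem}

Let $\Omega\subseteq\Z^2$ be finite and $V_\Omega g=(\hat g(n))_{n\in\Omega}$. Given data $y_\Omega$ with $\|V_\Omega f-y_\Omega\|\le\varepsilon_\Omega$, in any norm and possibly with $\varepsilon_\Omega=0$, the $\ell^1$-analysis problem is
\begin{equation}\label{eq:l1}
\min_{g\in\cH}\|Dg\|_1\quad\text{subject to}\quad\|V_\Omega g-y_\Omega\|\le\varepsilon_\Omega .
\end{equation}
We assume that $\cH$ contains the exponentials $e^{2\pi in\cdot x}$, $n\in\Omega$. This covers both $\cH=L^2(Q)$ and finite-dimensional spaces of trigonometric polynomials.

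\begin{definition}
For $u\in L^2(Q)$ and $f\in\cE$, set
\begin{align*}
\|u\|_\Omega&=\inf\{\|Dv\|_1: v\in L^2(Q),\ V_\Omega v=V_\Omega u\},\\
\err_\Omega(f)&=\inf\{\|g-f\|_2: g\in\cH,\ \|Dg\|_1\le\|f\|_\Omega\}.
\end{align*}
\end{definition}

The first quantity is a seminorm. Projecting $v$ onto $\cH$ changes neither $Dv$ nor $V_\Omega v$. Hence every solution $g$ of \eqref{eq:l1} satisfies $\|Dg\|_1\le\|f\|_\Omega$, and so
\[
\|g-f\|_2\ge\err_\Omega(f).
\]

\subsection{Main results}

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le\frac12$, $p=\frac23+\frac{\varepsilon}{150}$ and $K,A_D>0$. There is $m_0$ such that, for every $m\ge m_0$, there exists a random image $f\in\cE$ with the following property. For every frame satisfying \eqref{eq:frame} and \eqref{eq:sparse} with these constants, and every $\Omega\subseteq\Z^2$ with $|\Omega|\le m$,
\[
\E\big[\err_\Omega(f)^2\big]\ge m^{-1-2\varepsilon}.
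\]
In particular, there is a cartoon-like image for which every solution of \eqref{eq:l1} has error at least $m^{-1/2-\varepsilon}$.
\end{theorem}

\begin{remark}
The law of $f$ depends neither on the frame nor on $\Omega$. By Fubini's theorem, if $\Omega$ is drawn from any distribution, then some fixed image has mean squared error at least $m^{-1-2\varepsilon}$. Nonuniform guarantees are therefore subject to the same bound. The frame may depend on $m$ and on $\Omega$, as long as $K$ and $A_D$ do not.
\end{remark}

Let $\sigma_s(c)$ denote the $\ell^1$ error of the best $s$-term approximation of a sequence $c$.

\begin{corollary}\label{cor:quadratic}
Fix an optimally sparse frame and $C>0$. Suppose that $\Omega\neq\emptyset$ and that, for every $f\in\cE$, the noiseless problem \eqref{eq:l1} has a solution with $\|g-f\|_2\le C\sigma_s(Df)/\sqrt s$. Then, for every $\eta>0$, we have $|\Omega|\ge c_\eta s^{2-\eta}$, with $c_\eta>0$ independent of $s$ and $\Omega$.
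\end{corollary}

\begin{proof}
Stechkin's inequality gives $\sigma_s(Df)/\sqrt s\le Ks^{1/2-1/p}$. By Theorem~\ref{thm:lower}, $\max\{|\Omega|,m_0\}^{-1/2-\varepsilon}\le CKs^{1/2-1/p}$. It remains to take $\varepsilon$ small.
\end{proof}

Without the sparsity hypothesis, the conclusion of Theorem~\ref{thm:lower} fails by a power of $m$.

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le\frac12$. For every sufficiently large $m$ there exist a set $\Omega\subseteq\Z^2$ with $|\Omega|\le m$ and a finite Parseval frame for a space $\cH$ of trigonometric polynomials such that, for every $f\in\cE$, every solution $g$ of the noiseless problem \eqref{eq:l1} satisfies
\[
\|g-f\|_2\le m^{-3/4+\varepsilon}.
\]
\end{theorem}

\section{The obstacle created by optimal sparsity}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Implicit constants may depend on $\varepsilon$, $K$, $A_D$ and the class $\cE$, and $m$ is always large. Set
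\[
\delta=\frac{\varepsilon}{150}\le\frac1{300},\qquad p=\frac23+\delta,\qquad \beta=\frac{1-p}{2-p}\in\Big[\frac14-\delta,\frac14\Big].
\]
Define a small scale $t$, a large factor $W$ and a blur width $b$ by
\[
t=m^{-1/(1-140\delta)},\qquad W=t^{-10\delta},\qquad b=W^6t.
\]
These parameters satisfy
\begin{equation}\label{eq:params}
m=\frac{1}{W^{14}t},\qquad 2W^{11}\le t^{-1/2},\qquad b\le(t/W)^\beta\le t^{1/4+\delta},\qquad t/W\ge m^{-1-2\varepsilon}.
\end{equation}
The gain from blurring will be of order $t^{1/4}$, and all losses will be $O((t/W)^\beta)$.

\subsection{Two preliminary lemmas}

H\"older's inequality gives, for every sequence $c$,
\begin{equation}\label{eq:holder}
\|c\|_1\le\|c\|_p^{1-2\beta}\|c\|_2^{2\beta}.
\end{equation}

\begin{lemma}\label{lem:sparse}
Let $f,f'\in\cE$ and $g\in L^2(Q)$. Then
\[
\|D(f-f')\|_1\lesssim\|f-f'\|_2^{2\beta}\qquad\text{and}\qquad\|Df\|_1-\|Dg\|_1\lesssim\|f-g\|_2^{2\beta}.
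\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:sparse} and \eqref{eq:holder}. For the second, note that $|(Df)_i|-|(Dg)_i|\le c_i$, where $c_i=\min\{|(Df)_i|,|(D(f-g))_i|\}$. Since $\|c\|_p\le K$ and $\|c\|_2\le\|f-g\|_2$, we can apply \eqref{eq:holder} to $c$.
\end{proof}

The next lemma allows us to discard samples that are extremely small. It is proved in Appendix~\ref{app:interp}.

\begin{lemma}\label{lem:interp}
Let $|\Omega|\le m$ and $u\in L^2(Q)$. There is $v\in C_c^\infty((0,1)^2)$ with $V_\Omega v=V_\Omega u$ and
\[
\|v\|_{C^2}\lesssim\sum_{n\in\Omega}(m+|n|)^2|\hat u(n)|.
\]
Under \eqref{eq:sparse}, the same bound holds for $\|u\|_\Omega$.
\end{lemma}

\subsection{The test images}\label{sub:test}

Take a smooth convex body $B_0$ that coincides with $\{x_2\le0\}$ in a square $[-2r_0,2r_0]^2$. After shrinking it, we may assume that its diameter is at most $1/8$ and that its radial function about an interior point satisfies $|\rho''|\le A/2$. Our standing assumption on the margin is $\rho_*\le\min\{\frac1{10},\frac12\min\rho\}$.

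Let $a\in C_c^\infty(-r_0,r_0)$ be constant and positive near zero, with $\|a\otimes a\|_{C^2}\le1$. Let $\varphi\in C_c^\infty(0,1)$ be nonzero, with $0\le\varphi\le1$ and with small $C^2$ norm. Let $\cK$ be the set of $k\in\Z$ such that $[k\sqrt t,(k+1)\sqrt t]$ meets $[-r_0,r_0]$. For $k\in\cK$ and $\Lambda\subseteq\cK$, define
\[
F_\emptyset=(a\otimes a)\chi_{\{x_2\le0\}},\qquad U_k=(a\otimes a)\chi_{\{0<x_2\le t\varphi(t^{-1/2}x_1-k)\}},\qquad F_\Lambda=F_\emptyset+\sum_{k\in\Lambda}U_k .
\]
Thus $F_\Lambda$ is a straight edge carrying bumps of size $\sqrt t\times t$. The bumps have disjoint supports, and
\[
|\cK|\asymp t^{-1/2},\qquad\|U_k\|_2^2\lesssim t^{3/2},\qquad\sum_k\|U_k\|_2^2\asymp t .
\]

Let $R_\vartheta$ be the rotation by $\vartheta$, let $T_{y,\vartheta}G(x)=G(R_\vartheta^{-1}(x-y))$, and let $y_0$ be the center of $Q$. The bumps perturb the flat side of $B_0$ by a function of $C^2$ norm at most $\|\varphi\|_{C^2}$, and the radial function depends continuously on this perturbation in $C^2$. Hence $T_{y,\vartheta}F_\Lambda\in\cE$ whenever $|y-y_0|\le1/4$.

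Now choose independently a uniform angle $\vartheta$, uniform signs $\sigma_k=\pm1$, and a point $y$ with a fixed smooth density $w$ supported in $\{|y-y_0|\le1/16\}$. The random image in Theorem~\ref{thm:lower} is
\begin{equation}\label{eq:f}
f=T_{y,\vartheta}F_{\{k:\sigma_k=1\}}=\bar f+\frac12\sum_k\sigma_ku_k,
\end{equation}
where $u_k=T_{y,\vartheta}U_k$, $\bar f=T_{y,\vartheta}\bar F$ and $\bar F=F_\emptyset+\frac12\sum_kU_k$.

Write $\tau_zf=f(\cdot-z)$. For $|z|,|z'|\le3/16$, the translates $\tau_zf$ and $\tau_{z'}f$ belong to $\cE$, and $\|\tau_zf-\tau_{z'}f\|_2^2\lesssim|z-z'|$. By Lemma~\ref{lem:sparse},
\begin{equation}\label{eq:shift}
\|D(\tau_zf-\tau_{z'}f)\|_1\lesssim|z-z'|^\beta.
\end{equation}
The following estimates are proved in Appendix~\ref{app:fourier}.

\begin{lemma}\label{lem:fourier}
The following bounds hold uniformly in $\Lambda$ and $k$.
\begin{enumerate}
\item We have $\E_\vartheta|\hat U_k(R_\vartheta^{-1}\xi)|^2\lesssim t^{5/2}|\xi|^{-1}$. If $|\xi|\le1/t$, then $\E_\vartheta|\hat F_\Lambda(R_\vartheta^{-1}\xi)|^2\lesssim(1+|\xi|)^{-3}$.
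\item We have $\int_\R|\hat F_\Lambda(\xi)|^2d\xi_1\lesssim\xi_2^{-2}$. If $L\ge1$, then $\int_{|\xi_1|>L}|\hat F_\Lambda|^2d\xi\lesssim L^{-2}+t^{1/2}L^{-1}$.
\item Let $|\xi_2|\le2W/t$ and $N\ge1$. If $|\xi_1|\ge W^2t^{-1/2}$, then $|\hat U_k(\xi)|\lesssim_Nt^N$. If $|\xi_1|\ge W^2t^{-1/2}$ or $\dist(\xi_1,t^{-1/2}\Z)\ge W$, then $|\widehat{\bar F}(\xi)|\lesssim_Nt^N$.
\end{enumerate}
\end{lemma}

\subsection{Blurring lowers the $\ell^1$ norm}

We blur $f$ in the direction $\nu=R_\vartheta(0,1)$ normal to the edge. To keep the result sparse, we use only few translates. With $J=\lceil W^7\rceil$, set
\[
\tilde f=\frac1{J^2}\sum_{j,j'=0}^{J-1}\tau_{(j+j')b\nu/J}f .
\]

\begin{proposition}\label{prop:blur}
If $\E\dist(f,\cH)^2\le t/W$, then
\[
\E\|Df\|_1-\E\|D\tilde f\|_1\gtrsim t^{1/4}.
\]
\end{proposition}

\begin{proof}
Fix $\zeta\in C_c^\infty((0,1)^2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\{|x-y_0|\le1/4\}$. Put $q_i=|\widehat{\zeta\psi_i}|^2$. The upper frame bound gives
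\begin{equation}\label{eq:q}
\sum_iq_i(\xi)\le1,\qquad\int q_i\le1.
\end{equation}
If $G$ is supported in $\{|x|\le3/16\}$, then $\zeta=1$ on the support of $T_{y,\vartheta}G$. Plancherel's theorem in the variable $y$ then yields
\begin{equation}\label{eq:planch}
\E_{y,\vartheta}|\langle T_{y,\vartheta}G,\psi_i\rangle|^2\le\|w\|_\infty\int\E_\vartheta|\hat G(R_\vartheta^{-1}\xi)|^2\,q_i(\xi)\,d\xi .
\end{equation}

\emph{Step 1: few frame elements see low frequencies.} Let
\[
\gamma_i^2=\int(1+|\xi|)^{-6-\delta}q_i(\xi)\,d\xi,
\]
and let $Z$ be the real centered stationary Gaussian field with spectral density $(1+|\xi|)^{-6-\delta}$. This density has a finite moment of order $4+\delta/2$. By Kolmogorov's criterion, $Z$ has a $C^2$ version with $\E\|\zeta Z\|_{C^2}<\infty$. The Gaussian variable $\langle\zeta Z,\psi_i\rangle$ has second absolute moment $\gamma_i^2$. Since $\zeta Z/\|\zeta Z\|_{C^2}\in\cE$,
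\[
\sum_i\gamma_i^p\lesssim\E\|D(\zeta Z)\|_p^p\le K^p\,\E\|\zeta Z\|_{C^2}^p\lesssim1.
\]
Let $N_0=\lfloor c_0t^{-2}\rfloor$, where $c_0>0$ is chosen in Step 2. Let $I_0$ index the $N_0$ largest $\gamma_i$ (all of them if there are fewer), and let $I_1=I\setminus I_0$. By Stechkin's inequality and $4/p\ge6-9\delta$,
\begin{equation}\label{eq:tail}
\sum_{i\in I_1}\gamma_i^2\lesssim N_0^{1-2/p}\lesssim_{c_0}t^{4-9\delta}.
\end{equation}

\emph{Step 2: the sharp image has large $\ell^1$ norm on $I_1$.} Put $s_i^2=\sum_k|\langle u_k,\psi_i\rangle|^2$. Averaging over the signs in \eqref{eq:f} gives $\E\sum_k\dist(u_k,\cH)^2\le4t/W$. Since $\sum_k\|u_k\|_2^2\asymp t$, the lower frame bound implies $\E\sum_{i\in I}s_i^2\gtrsim t$. On the other hand, \eqref{eq:planch} and Lemma~\ref{lem:fourier}(1) give
\[
\E\sum_{i\in I_0}s_i^2\lesssim t^2\int\frac1{|\xi|}\sum_{i\in I_0}q_i(\xi)\,d\xi\lesssim t^2\sqrt{N_0}\le\sqrt{c_0}\,t.
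\]
Here we split the integral at $|\xi|=\sqrt{N_0}$ and used \eqref{eq:q}. We fix $c_0$ so small that $\E\sum_{i\in I_1}s_i^2\gtrsim t$.

The $u_k$ are orthogonal and $\|\psi_i\|_2\le1$, so $s_i\lesssim t^{3/4}$. By symmetry and Khintchine's inequality,
\[
\E_\sigma|\langle f,\psi_i\rangle|\ge\frac12\E_\sigma\Big|\sum_k\sigma_k\langle u_k,\psi_i\rangle\Big|\gtrsim s_i\gtrsim t^{-3/4}s_i^2 .
\]
Consequently,
\begin{equation}\label{eq:step2}
\E\|Df\|_{\ell^1(I_1)}\gtrsim t^{1/4}.
\end{equation}

\emph{Step 3: the blurred image has small $\ell^1$ norm on $I_1$.} We have $\tilde f=T_{y,\vartheta}\tilde F$, where $|\widehat{\tilde F}(\xi)|=h(\xi_2)^2|\hat F_\Lambda(\xi)|$ with $\Lambda=\{k:\sigma_k=1\}$ and
\[
h(s)=\Big|\frac{\sin(\pi bs)}{J\sin(\pi bs/J)}\Big|\le\min\Big\{1,\frac1{2b\dist(s,(J/b)\Z)}\Big\}.
\]
Let $L=W^{-3}/t$. We cover $\{|\xi|>L\}$ by $\{|\xi_2|>L/2\}$ and $\{|\xi_1|>L/2\}$, and apply Lemma~\ref{lem:fourier}(2). By \eqref{eq:params},
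\begin{align*}
\int_{|\xi|>L}|\widehat{\tilde F}|^2&\lesssim\int_{|s|>L/2}\frac{h(s)^4}{s^2}\,ds+\frac1{L^2}+\frac{t^{1/2}}L\\
&\lesssim\frac1{b^4L^5}+\frac b{J^2}+\frac1{L^2}+\frac{t^{1/2}}L\lesssim tW^{-8}.
\end{align*}
The term $b/J^2$ comes from the periods of $h$ centered at $lJ/b$ with $l\ne0$, each of which contributes $O(b^{-1}(lJ/b)^{-2})$.

Now sum \eqref{eq:planch} over $I_1$. For $|\xi|\le L$ we use Lemma~\ref{lem:fourier}(1) and \eqref{eq:tail}, and for $|\xi|>L$ we use \eqref{eq:q}. This gives
\[
\E\|D\tilde f\|_{\ell^2(I_1)}^2\lesssim L^{3+\delta}\,t^{4-9\delta}+tW^{-8}\lesssim tW^{-8}.
\]
As $\tilde f$ is a convex combination of fewer than $2J$ elements of $\cE$, we also have $\|D\tilde f\|_p\le(2J)^{1/p-1}K$. Since $(1/p-1)(1-2\beta)=\beta$, \eqref{eq:holder} and Jensen's inequality give
\begin{equation}\label{eq:step3}
\E\|D\tilde f\|_{\ell^1(I_1)}\lesssim(JtW^{-8})^\beta\lesssim(t/W)^\beta .
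\end{equation}

\emph{Step 4: blurring hardly increases the norm on $I_0$.} Condition on $\vartheta$ and $\sigma$. Translating $f$ by $s\nu$, with $0\le s\le2b$, replaces the density $w$ by a translate at $L^1$ distance $O(b)$. Since $\|D\cdot\|_1\le K$ on $\cE$, the triangle inequality gives
\begin{equation}\label{eq:step4}
\E\|D\tilde f\|_{\ell^1(I_0)}\le\E\|Df\|_{\ell^1(I_0)}+O(b).
\end{equation}
The claim follows from \eqref{eq:step2}, \eqref{eq:step3}, \eqref{eq:step4} and \eqref{eq:params}.
\end{proof}

\subsection{The samples can be restored cheaply}

This is the only part of the proof in which the Fourier structure of the measurements is used.

\begin{proposition}\label{prop:cheap}
If $|\Omega|\le m$, then $\E\|f-\tilde f\|_\Omega\lesssim(t/W)^\beta$.
\end{proposition}

\begin{proof}
It suffices to bound $\|f-\tau_zf\|_\Omega$, for all $|z|\le2b$ at once, by a random variable with expectation $O((t/W)^\beta)$.

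\emph{Step 1: reduction to one frequency band.} Fix a real radial Schwartz function $\kappa$ such that $\hat\kappa=1$ on $\{|\xi|\le1\}$ and $\hat\kappa=0$ on $\{|\xi|\ge2\}$, and write $\kappa_M=M^2\kappa(M\cdot)$. Let $M_-=W^{-9}/t$ and $M_+=W/t$. Let $\kappa^\pm$ be the product of $\kappa_{M_\pm}$ with a fixed smooth cutoff, supported in $\{|x|\le1/8\}$ and equal to one near zero. Since $M_\pm\ge t^{-1/2}$,
\begin{equation}\label{eq:trunc}
|\widehat{\kappa^\pm}(\xi)-\hat\kappa(\xi/M_\pm)|\lesssim_Nt^N(1+|\xi|)^{-2}\qquad\text{for every }N.
\end{equation}
With $\lambda=(1-\tau_z)(\kappa^+-\kappa^-)$, we have
\[
f-\tau_zf=(\kappa^--\tau_z\kappa^-)*f+(1-\tau_z)(f-\kappa^+*f)+\lambda*f .
\]
The kernel in the first term has integral zero. By \eqref{eq:shift}, $bM_-\le1$ and $\beta\le\frac14$, the frame coefficients of this term have $\ell^1$ norm
\[
\lesssim\int|\kappa^-(x)-\kappa^-(x-z)|\,|x|^\beta dx\lesssim bM_-^{1-\beta}=t^\beta W^{9\beta-3}\le(t/W)^\beta .
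\]
By \eqref{eq:shift} and \eqref{eq:trunc} at $\xi=0$, those of the second term have $\ell^1$ norm $\lesssim M_+^{-\beta}=(t/W)^\beta$. It remains to treat $\lambda*f$.

\emph{Step 2: few samples see the edge.} Let $\Omega'=\{n\in\Omega:M_-\le|n|\le2M_+\}$. Write $\xi_1(n)$ for the first coordinate of $R_\vartheta^{-1}n$, and let
\[
\Omega_\vartheta=\{n\in\Omega':|\xi_1(n)|\le W^2t^{-1/2}\}.
\]
By \eqref{eq:params}, $W^2t^{-1/2}\le M_-/2$. Hence, for $n\in\Omega'$, the density of $\xi_1(n)$ on $[-W^2t^{-1/2},W^2t^{-1/2}]$ is $O(1/M_-)$. Since $m/M_-=W^{-5}$,
\begin{equation}\label{eq:count}
\E|\Omega_\vartheta|\lesssim W^{-3}t^{-1/2}.
\end{equation}
Call $\vartheta$ \emph{bad} if $\dist(\xi_1(n),t^{-1/2}\Z)<W$ for some $n\in\Omega_\vartheta$. The corresponding values of $\xi_1$ form a set of length $O(W^3)$, so $\vartheta$ is bad with probability $O(W^{-2})$. For bad angles we simply use $\|f-\tau_zf\|_\Omega\lesssim b^\beta$, which follows from \eqref{eq:shift}. Their contribution to the expectation is $O(W^{-2}b^\beta)=O((t/W)^\beta)$.

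\emph{Step 3: matching these samples with smaller bumps.} Let $P$ be the orthogonal projection of $\R^{\cK}$ onto the span of the real and imaginary parts of the vectors $(\hat u_k(n))_{k}$, $n\in\Omega_\vartheta$. It depends only on $y$ and $\vartheta$. Set
\[
c=P\sigma,\qquad v=\frac12\sum_kc_ku_k,\qquad\text{so that}\qquad f-v=\bar f+\frac12\sum_k(\sigma_k-c_k)u_k .
\]
The Fourier transform of the last sum vanishes on $\Omega_\vartheta$, and $\sum_k|\sigma_k-c_k|\le|\cK|$.

Suppose that $\vartheta$ is not bad. Then Lemma~\ref{lem:fourier}(3) shows that $|\widehat{f-v}|\lesssim_Nt^N$ on all of $\Omega'$. On $\Omega\setminus\Omega'$ we have $|\widehat{f-v}|\lesssim1$, while $|\hat\lambda(n)|\lesssim_Nt^N(1+|n|)^{-2}$ by \eqref{eq:trunc}. Taking $N$ large in Lemma~\ref{lem:interp}, we obtain
\[
\|\lambda*f\|_\Omega\le\|D(\lambda*v)\|_1+O(t).
\]

To estimate the last norm, let $\Lambda_\pm(s)=\{k:\pm c_k>s\}$ and $n(s)=|\Lambda_+(s)|+|\Lambda_-(s)|$. Then
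\[
v=\frac12\int_0^\infty T_{y,\vartheta}\big(F_{\Lambda_+(s)}-F_{\Lambda_-(s)}\big)\,ds .
\]
The integrand, and each of its translates by at most $3/16$, is a difference of two elements of $\cE$ and has squared $L^2$ norm $O(n(s)t^{3/2})$. Since $\|\lambda\|_1\lesssim1$, Lemma~\ref{lem:sparse} gives
\[
\|D(\lambda*v)\|_1\lesssim\int_0^\infty\big(n(s)t^{3/2}\big)^\beta ds .
\]
For $r\in\{2,6\}$, Khintchine's inequality gives $\E_\sigma|c_k|^r\lesssim P_{kk}^{r/2}\le P_{kk}$. Moreover, $\sum_kP_{kk}\le2|\Omega_\vartheta|$. By Markov's inequality and \eqref{eq:count},
\[
\E\,n(s)\lesssim W^{-3}t^{-1/2}\min\{s^{-2},s^{-6}\}.
\]
Since $\frac16<\beta<\frac12$, Jensen's inequality shows that the last integral has expectation $O((tW^{-3})^\beta)$. This completes the proof.
\end{proof}

\subsection{Comparing the sample complexities}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\E[\err_\Omega(f)^2]\le t/W$. Since $\dist(f,\cH)\le\err_\Omega(f)$, Proposition~\ref{prop:blur} applies. We have $\|f\|_\Omega\le\|D\tilde f\|_1+\|f-\tilde f\|_\Omega$, so Propositions~\ref{prop:blur} and~\ref{prop:cheap} give
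\[
\E\big[\|Df\|_1-\|f\|_\Omega\big]\gtrsim t^{1/4}.
\]
On the other hand, Lemma~\ref{lem:sparse} gives $\|Df\|_1-\|f\|_\Omega\lesssim\err_\Omega(f)^{2\beta}$. By Jensen's inequality and \eqref{eq:params},
\[
t^{1/4}\lesssim(t/W)^\beta\le t^{1/4+\delta},
\]
which is false for large $m$. Therefore $\E[\err_\Omega(f)^2]>t/W\ge m^{-1-2\varepsilon}$.
\end{proof}

It is asked in \cite{AFG} whether multilevel sparsity could improve the estimates. Theorem~\ref{thm:lower} excludes an improvement by a power for the decoder \eqref{eq:l1}, whatever method is used to analyze it. The following simpler observation limits the \emph{guarantees} available to all other decoders.

\begin{proposition}\label{prop:sums}
For every $0<\varepsilon\le1$ there is an integer $\ell$ with the following property. If $m$ is large and $|\Omega|\le m$, then some sum $u$ of $\ell$ elements of $\cE$ satisfies $V_\Omega u=0$ and $\|u\|_2\ge m^{-1/2-\varepsilon}$.
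\end{proposition}

\begin{proof}
Replace $\Omega$ by $\Omega\cup(-\Omega)$. By a union bound, there is $\vartheta$ such that $|\xi_1(n)|\ge|n|/(8m)$ for all $n\in\Omega$. Let $s=m^{-1-\varepsilon}$, $r=\lceil14/\varepsilon\rceil$ and $u_0=(1-\tau_{s\nu})^rT_{y_0,\vartheta}F_\emptyset$. On the outermost strip of width $s$ only one of the translates is nonzero, so $\|u_0\|_2\gtrsim\sqrt s$. For $n\in\Omega$,
\[
|\hat u_0(n)|\lesssim_N\min\{1,s|n|\}^r(1+|n|/m)^{-N}.
\]
Splitting at $|n|=m^{1+\varepsilon/2}$, we find $\sum_{n\in\Omega}(m+|n|)^2|\hat u_0(n)|\lesssim m^{-2}$. Lemma~\ref{lem:interp} provides $v$ with the same samples as $u_0$ and with $\|v\|_{C^2}\lesssim m^{-2}$. As $\Omega$ is symmetric, we may take $v$ real. Then $u=u_0-v$ is a sum of $2^r+1$ elements of $\cE$ with the required properties.
\end{proof}

\begin{remark}
No decoder distinguishes $u$ from $0$. Models defined by analysis, synthesis, weighted or multilevel sparsity are stable under sums of $\ell$ terms, up to a change of constants. If such a model contains $\cE$, it therefore cannot carry a uniform guarantee with an exponent better than that of \eqref{eq:bench}. This also applies to deterministic adaptive sampling, by taking for $\Omega$ the frequencies queried on the zero image.
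\end{remark}

\section{A frame that beats the wavelet rate}\label{sec:upper}

In this section all functions are real and are regarded as functions on $\T^2=\R^2/\Z^2$. We write $\TV(g)=|\nabla g|(\T^2)$. Implicit constants depend only on $\varepsilon$ and the class $\cE$. Set
\[
\alpha=m^{-1+\varepsilon},\qquad M=m^{1-3\varepsilon/4},\qquad\eta=m^{-\varepsilon/8}.
\]
Note that $\alpha M$ is a positive power of $m$. The kernels $\kappa_M$ are those of Proposition~\ref{prop:cheap}, without truncation.

\subsection{The regularizer and the sampling set}

Let $k\in C_c^\infty(\R)$ be even and nonnegative, with $\int k=1$ and support in $\{1\le|s|\le2\}$. Define $\phi$ on $\R^2$ by $\hat\phi(\xi)=\hat k(|\xi|)$. By the Paley--Wiener theorem, $\phi$ is smooth and supported in $\{|x|\le2\}$. By the projection-slice theorem, its integral over any line at distance $s$ from the origin is $k(s)$. We use the high-pass filter
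\[
Sg=g-\phi_\alpha*g,\qquad\phi_\alpha=\alpha^{-2}\phi(\cdot/\alpha).
\]
Its symbol $1-\hat k(\alpha|n|)$ is comparable to $\min\{1,\alpha^2|n|^2\}$. The gap in the support of $k$ will keep a filtered edge nearly constant on each side of the jump. Our regularizer is
\begin{equation}\label{eq:R}
\cR(g)=\TV(Sg)+\|Sg\|_2+\alpha\|\Delta(\kappa_M*g)\|_1 .
\end{equation}

The sampling set comes from the following result.

\begin{theorem}[{\cite[Theorem 3]{GMPT}}]\label{thm:GMPT}
Let $\varphi_1,\dots,\varphi_n$ be orthonormal on a probability space, with $\|\varphi_j\|_\infty\le1$, and let $1<l<n$. One can remove at most $l$ of these functions so that every $P$ in the span of the others satisfies $\|P\|_2\le C\mu(\log\mu)^{5/2}\|P\|_1$, where $\mu=\sqrt{(n/l)\log l}$ and $C$ is universal.
\end{theorem}

Apply this theorem with $l=\lfloor m/\log^2m\rfloor$ to the exponentials with frequencies in each disk $\{|n|\le2^j\}$, $1\le2^j\le4M$. If a disk has at most $l$ points, remove all of them. Let $\Omega$ consist of the removed frequencies, their negatives, and all $n$ with $|n|\le\alpha^{-1/2}$. For large $m$, we have $|\Omega|\le m$ and
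\begin{equation}\label{eq:kashin}
\|P\|_2\le m^{-1/2+\varepsilon/8}\lambda\,\|P\|_1
\end{equation}
whenever $1\le\lambda\le2M$ and $P$ has spectrum in $\{|n|\le\lambda\}\setminus\Omega$.

\begin{theorem}\label{thm:R}
Let $m$ be large and $f\in\cE$. If $g\in L^2(\T^2)$ satisfies $V_\Omega g=V_\Omega f$ and $\cR(g)\le\cR(f)+\alpha$, then $\|g-f\|_2\lesssim\alpha^{3/4}$.
\end{theorem}

Theorem~\ref{thm:upper} follows by discretizing $\cR$; see Appendix~\ref{app:frame}.

\subsection{The filtered image near the edge}

Fix $f=f_0+f_1\chi_B\in\cE$ and let $\Gamma=\partial B$. By Definition~\ref{def:cartoon}, $\Gamma$ has bounded length and curvature, and a tubular neighborhood of width bounded below. Let $d$ be the signed distance to $\Gamma$, positive in $B$. Outside a fixed tubular neighborhood, we modify $d$ so that $|d|\gtrsim1$ there and $\|d\|_{C^2(\T^2)}\lesssim1$. Write $\Gamma_r=\{|d|\le r\alpha\}$, and let $\delta_\Gamma$ be arclength measure on $\Gamma$.

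Since $|\Gamma_4|\lesssim\alpha$, the Cauchy--Schwarz inequality and \eqref{eq:kashin} give $\|P\|_{L^1(\Gamma_4)}\lesssim\eta\|P\|_1$. Therefore
\begin{equation}\label{eq:nsp}
\|P\|_{L^1(\Gamma_4)}\lesssim\eta\|P\|_{L^1(\Gamma_4^c)}
\end{equation}
for every scalar or vector-valued $P$ with spectrum in $\{|n|\le2M\}\setminus\Omega$.

Define the profile $\Phi(s)=\chi_{\{s>0\}}-\int_{-\infty}^sk$. It is odd, supported in $[-2,2]$, and equal to $\frac12\sgn s$ for $0<|s|\le1$.

\begin{lemma}\label{lem:profile}
The function $u=Sf$ satisfies
\begin{equation}\label{eq:gradu}
\nabla u=f_1\nabla d\,\big(\delta_\Gamma-\alpha^{-1}k(d/\alpha)\big)+G,\qquad\|G\|_1\lesssim\alpha,
\end{equation}
and $\|u-f_1\Phi(d/\alpha)\|_2\lesssim\alpha$. Consequently, $\TV(u)\lesssim1$, $\|u\|_2\lesssim\alpha^{1/2}$ and
\begin{equation}\label{eq:jump}
\int f_1^2\,d\delta_\Gamma\lesssim\alpha^{-1}\|u\|_2^2+\alpha .
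\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla f=f_1\nabla d\,\delta_\Gamma+G_0$, where $G_0=\nabla f_0+\chi_B\nabla f_1$ has bounded variation. Thus $\|SG_0\|_1\lesssim\alpha$.

Let $x\in\Gamma_2$. Choose coordinates in which $x=(0,d(x))$ and $\Gamma$ is locally a graph $(s,\gamma(s))$, with $\gamma(s)=O(s^2)$ and $\gamma'(s)=O(|s|)$. Then
\[
\phi_\alpha*(f_1\nabla d\,\delta_\Gamma)(x)=\int_{|s|\le2\alpha}\phi_\alpha\big(-s,d(x)-\gamma(s)\big)\,f_1(s,\gamma(s))\,(-\gamma'(s),1)\,ds .
\]
Replace $\gamma(s)$ by zero in $\phi_\alpha$, and replace the other factors by $f_1(x)\nabla d(x)$. This changes the integrand by $O(1/\alpha)$. The integral therefore equals $f_1(x)\nabla d(x)\alpha^{-1}k(d(x)/\alpha)+O(1)$. Both the convolution and this main term vanish outside $\Gamma_2$, which proves \eqref{eq:gradu}.

The gradient of $f_1\Phi(d/\alpha)$ also has the form \eqref{eq:gradu}. The difference $u-f_1\Phi(d/\alpha)$ thus has total variation $O(\alpha)$, and its mean is $O(\alpha)$. By the Poincar\'e--Sobolev inequality, its $L^2$ norm is $O(\alpha)$. Finally, $\alpha\int f_1^2\,d\delta_\Gamma\lesssim\int_{\Gamma_1}f_1^2+\alpha^3$ and $|\Phi(d/\alpha)|=\frac12$ on $\Gamma_1$, which gives \eqref{eq:jump}.
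\end{proof}

A \emph{test field} is a vector field of the form $z=Z(f_1/\alpha,d/\alpha)\,Y$. Here $Y$ is a vector field with $\|Y\|_{C^1}\lesssim1$, and $Z$ is a fixed smooth function, bounded together with all its derivatives, that vanishes when its second argument lies outside $(-3,3)$.

\begin{lemma}\label{lem:test}
If $z$ is a test field and $v$ has bounded variation and satisfies $V_\Omega v=0$, then
\[
\Big|\int z\cdot\nabla v\Big|\lesssim\eta\,|\nabla v|(\Gamma_3^c)+\alpha\TV(v).
\]
\end{lemma}

\begin{proof}
We first show that $\|z-\kappa_M*z\|_\infty\lesssim\alpha$. Fix $x_0$ and work on $\R^2$. Let $z_0$ be obtained from $z$ by replacing $Y$ with $Y(x_0)$, and $f_1$ and $d$ with their first-order Taylor polynomials at $x_0$. Then $|z-z_0|(x)\lesssim|x-x_0|+|x-x_0|^2/\alpha$, and the derivatives of $z_0$ of order $N$ are $O_N(\alpha^{-N})$. All moments of $\kappa$ of positive order vanish, so for large $N$
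\[
|z-\kappa_M*z|(x_0)\lesssim M^{-1}+\alpha^{-1}M^{-2}+(\alpha M)^{-N}\lesssim\alpha .
\]
With $P=\kappa_M*\nabla v$, it follows that $\int z\cdot\nabla v=\int z\cdot P+O(\alpha\TV(v))$. By \eqref{eq:nsp} and the decay of $\kappa$,
\[
\Big|\int z\cdot P\Big|\lesssim\eta\|P\|_{L^1(\Gamma_4^c)}\lesssim\eta\,|\nabla v|(\Gamma_3^c)+(\alpha M)^{-N}\TV(v).\qedhere
\]
\end{proof}

\subsection{The recovery estimate}

\begin{proof}[Proof of Theorem~\ref{thm:R}]
Put $h=g-f$, $u=Sf$, $\tilde u=Sg$, $v=Sh$ and $P=\Delta(\kappa_M*h)$.

\emph{Step 1: the third term of $\cR$.} If $x\notin\Gamma_4$, then $f$ agrees with $f_0$ or with $f_0+f_1$ on the disk of radius $4\alpha$ about $x$. Hence $|\Delta(\kappa_M*f)(x)|\lesssim1+M^2(\alpha M)^{-N}\lesssim1$. Using the triangle inequality separately on $\Gamma_4$ and $\Gamma_4^c$, and then \eqref{eq:nsp}, we obtain
\[
\|\Delta(\kappa_M*g)\|_1\ge\|\Delta(\kappa_M*f)\|_1+\tfrac12\|P\|_1-C .
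\]
The hypothesis on $\cR(g)$ now gives
\begin{equation}\label{eq:basic}
\TV(\tilde u)+\|\tilde u\|_2+\tfrac\alpha2\|P\|_1\le\TV(u)+\|u\|_2+C\alpha .
\end{equation}
In particular, $\TV(v)\lesssim1$.

\emph{Step 2: a certificate for the total variation.} Let $\varsigma$ be smooth, odd and nondecreasing, with $\varsigma(s)=\sgn s$ for $|s|\ge1$. Let $\omega\in C_c^\infty(-3,3)$ satisfy $|\omega|\le1$, $\omega(s)=1-s^2$ for $|s|\le\frac12$, and $\omega(s)=-1$ for $1\le|s|\le2$. The test field
\[
z=\varsigma(f_1/\alpha)\,\omega(d/\alpha)\,\nabla d
\]
satisfies $|z|\le1$. By \eqref{eq:gradu} and $0\le|f_1|-f_1\varsigma(f_1/\alpha)\le\alpha$, we have $\int z\cdot\nabla u\ge\TV(u)-C\alpha$.

Consider the nonnegative measure $\mu=|\nabla\tilde u|-z\cdot\nabla\tilde u$, and let
\[
\cD=\mu(\T^2)+\alpha\|P\|_1+\alpha .
\]
Since $z=0$ outside $\Gamma_3$ and $|\nabla u|(\Gamma_3^c)\lesssim\alpha$, we have $|\nabla v|(\Gamma_3^c)\lesssim\cD$. By Lemma~\ref{lem:test}, every test field $z'$ satisfies
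\begin{equation}\label{eq:testD}
\Big|\int z'\cdot\nabla v\Big|\lesssim\eta\cD+\alpha .
\end{equation}
Taking $z'=z$ gives $\mu(\T^2)\le\TV(\tilde u)-\TV(u)+C\eta\cD+C\alpha$. Together with \eqref{eq:basic}, this yields
\begin{equation}\label{eq:D}
\tfrac12\cD\le\|u\|_2-\|\tilde u\|_2+C\alpha .
\end{equation}

\emph{Step 3: the error is almost orthogonal to $u$.} We claim that
\begin{equation}\label{eq:inner}
|\langle u,v\rangle|\lesssim\alpha\|v\|_2+\alpha\cD+\|u\|_2\sqrt{\alpha\cD}.
\end{equation}
The primitive $\Psi(s)=\int_{-\infty}^s\Phi$ is supported in $[-2,2]$, and
\[
\operatorname{div}\big(\alpha\Psi(d/\alpha)f_1\nabla d\big)=f_1\Phi(d/\alpha)+O(\alpha).
\]
By Lemma~\ref{lem:profile} and integration by parts,
\begin{equation}\label{eq:parts}
\langle u,v\rangle=-\alpha\int\Psi(d/\alpha)f_1\nabla d\cdot\nabla v+O(\alpha\|v\|_2).
\end{equation}
Choose $\varrho\in C_c^\infty(-\frac12,\frac12)$ with $0\le\varrho\le1$ and $\varrho=1$ near zero. The function $\Psi(s)-\frac12|s|\varrho(s)$ is smooth, so its contribution to the integral is $O(\cD)$ by \eqref{eq:testD}.

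For the remaining part, write $s=d/\alpha$. The weight $|s|\varrho(s)$ vanishes on the support of the main term in \eqref{eq:gradu}. Hence, by the Cauchy--Schwarz inequality,
\[
\int|f_1||s|\varrho(s)\,d|\nabla v|\le C\alpha+\Big(\int s^2\varrho(s)\,d|\nabla\tilde u|\Big)^{1/2}\Big(\int f_1^2\varrho(s)\,d|\nabla\tilde u|\Big)^{1/2}.
\]
Since $s^2\varrho(s)\le1-|z|$, the first integral on the right is at most $\cD$. For the second, we apply \eqref{eq:testD} to the test field $f_1^2\varrho(s)z$, and then use \eqref{eq:gradu} and \eqref{eq:jump}:
\[
\int f_1^2\varrho(s)\,d|\nabla\tilde u|\le\cD+\int f_1^2\varrho(s)\,z\cdot(\nabla v+\nabla u)\lesssim\cD+\int|f_1|^3\,d\delta_\Gamma\lesssim\cD+\alpha^{-1}\|u\|_2^2 .
\]
Inserting these bounds into \eqref{eq:parts} proves \eqref{eq:inner}.

\emph{Step 4: the filtered error.} Since $\tilde u=u+v$,
\[
\|v\|_2^2+(\|u\|_2-\|\tilde u\|_2)(\|u\|_2+\|\tilde u\|_2)=-2\langle u,v\rangle .
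\]
Inequality \eqref{eq:D} bounds $\|u\|_2-\|\tilde u\|_2$ from below. It also implies $\|\tilde u\|_2+\cD\lesssim\|u\|_2+\alpha$. With \eqref{eq:inner}, we obtain
\[
\|v\|_2^2+\cD\|u\|_2\lesssim\alpha\|v\|_2+\|u\|_2\sqrt{\alpha\cD}+\alpha\|u\|_2+\alpha^2 .
\]
Young's inequality absorbs the first two terms on the right, so
\[
\|v\|_2^2+\cD\|u\|_2\lesssim\alpha\|u\|_2+\alpha^2\lesssim\alpha^{3/2}.
\]
Thus $\|v\|_2\lesssim\alpha^{3/4}$. We also get $\cD\lesssim\alpha$: this follows from the last display if $\|u\|_2\ge\alpha$, and from $\cD\lesssim\|u\|_2+\alpha$ otherwise. In particular, $\|P\|_1\lesssim1$.

\emph{Step 5: the full error.} The coefficients of $h$ with $|n|\le\alpha^{-1/2}$ vanish. Those with $|n|\ge1/\alpha$ have $\ell^2$ norm $\lesssim\|v\|_2\lesssim\alpha^{3/4}$. For dyadic $\lambda$ with $\alpha^{-1/2}\le\lambda\le2/\alpha$, inequality \eqref{eq:kashin} applied to $\kappa_\lambda*P$ gives
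\[
\Big(\sum_{\lambda/2<|n|\le\lambda}|\hat h(n)|^2\Big)^{1/2}\lesssim\lambda^{-2}\|\kappa_\lambda*P\|_2\lesssim\lambda^{-1}\alpha^{1/2}\|P\|_1\lesssim\lambda^{-1}\alpha^{1/2}.
\]
The sum over these $\lambda$ is $O(\alpha)$. Hence $\|h\|_2\lesssim\alpha^{3/4}$.
\end{proof}

\section{Conclusions}

For $\ell^1$-analysis recovery of cartoon-like images from Fourier samples, making the frame as sparse as possible is the wrong objective. Every optimally sparse frame has worst-case error at least $m^{-1/2-o(1)}$, whatever the sampling pattern, while other Parseval frames reach $m^{-3/4+o(1)}$. The quadratic sample complexity found for shearlets in \cite{AFG} is thus a consequence of their approximation rate. No improved estimate of the coherence or of the localization factor can remove it.

Several questions remain. Theorem~\ref{thm:lower} concerns the unweighted analysis problem; for weighted and synthesis formulations we have only the weaker Proposition~\ref{prop:sums}. Our test images have nearly straight edges, so the theorem does not apply to the curved edges of \cite{KL18}. The frames of Theorem~\ref{thm:upper} are very redundant and depend on $m$, and in practice one would minimize \eqref{eq:R} directly. We do not claim that the exponent $3/4$ is optimal, and we do not know whether a single frame, or an orthonormal basis, can beat the wavelet rate for all large $m$.

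\appendix

\section{Smooth interpolation of Fourier samples}\label{app:interp}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $h=c/m$, with $c>0$ small. Let $\theta_0\in C_c^\infty(-\frac12,\frac12)$ equal one near zero, and let $\theta$ be the $1$-periodization of $\theta_0(\cdot/h)$. The function $\zeta(x)=(1-\theta(x_1))(1-\theta(x_2))$ on $Q$ vanishes near $\partial Q$.

Put $\varpi(n)=(1+h|n|)^2$. The Fourier coefficients $r_n$ of $1-\zeta$ satisfy $|r_n|\le Ch/\varpi(n)$, with $C$ independent of $h$. Since $\varpi(n)\le\varpi(n')\varpi(n-n')$, the matrix $(r_{n-n'})_{n,n'\in\Omega}$ has norm at most $Chm\le\frac12$ on $\ell^1(\Omega)$ with weight $\varpi$. By a Neumann series, there are coefficients $x_n$ such that $v(x)=\zeta(x)\sum_{n\in\Omega}x_ne^{2\pi in\cdot x}$ satisfies $V_\Omega v=V_\Omega u$ and
\[
\sum_{n\in\Omega}\varpi(n)|x_n|\le2\sum_{n\in\Omega}\varpi(n)|\hat u(n)|.
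\]
The first claim follows because $\|v\|_{C^2}\lesssim h^{-2}\sum_n\varpi(n)|x_n|$. For the second, the real and imaginary parts of $v/\|v\|_{C^2}$ belong to $\cE$ when $v\neq0$, so $\|u\|_\Omega\le\|Dv\|_1\le2K\|v\|_{C^2}$.
\end{proof}

\section{Fourier transforms of the test images}\label{app:fourier}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Write $U=\sum_{k\in\Lambda}U_k$. Since $F_\emptyset$ is a tensor product,
\begin{equation}\label{eq:F0}
|\hat F_\emptyset(\xi)|\lesssim_N(1+|\xi_1|)^{-N}(1+|\xi_2|)^{-1}.
\end{equation}
The measure $\partial_1U_k$ has total mass $O(t)$, so $\partial_1U$ has total mass $O(t^{1/2})$.

(1) We have $|\hat U_k(\xi)|\lesssim t\min\{t^{1/2},|\xi_1|^{-1}\}$. Averaging the square over the circle of radius $r=|\xi|$ gives $O(t^{5/2}/r)$.

For the second bound we may assume $1\le r\le1/t$. By \eqref{eq:F0}, the average of $|\hat F_\emptyset|^2$ is $O(r^{-3})$. On the arcs where $|\xi_1|\ge r/2$, we have $|\hat U|^2\lesssim t/r^2\le r^{-3}$. We parametrize the other two arcs by $\xi_1$ and use
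\[
|\hat U(\xi)|^2\le t\int_0^t\Big|\int U(x_1,x_2)e^{-2\pi i\xi_1x_1}dx_1\Big|^2dx_2 .
\]
By Plancherel's theorem in $x_1$, these arcs contribute $O(r^{-1}t\|U\|_2^2)=O(t^2/r)=O(r^{-3})$ to the average.

(2) Every vertical slice of $F_\Lambda$ has variation $O(1)$, so its one-dimensional Fourier transform is $O(1/|\xi_2|)$. Plancherel's theorem in $x_1$ gives the first bound. For the second, use \eqref{eq:F0} for $F_\emptyset$. For $U$, we have $\|U-\tau_{(s,0)}U\|_2^2\lesssim|s|t^{1/2}$. Averaging over $0<s<1/L$ and applying Plancherel's theorem gives $\int_{|\xi_1|>L}|\hat U|^2\lesssim t^{1/2}/L$.

(3) Let $\Theta(s)=\int_0^{\varphi(s)}e^{-2\pi it\xi_2r}dr$. Then $\Theta\in C_c^\infty(0,1)$, $|\Theta|\le1$ and $|\Theta^{(j)}|\lesssim_jW^j$. Since $a$ is constant on $[0,t]$,
\[
\hat U_k(\xi)=t\,a(0)\int a(x_1)\Theta(t^{-1/2}x_1-k)e^{-2\pi i\xi_1x_1}dx_1 .
\]
If $|\xi_1|\ge W^2t^{-1/2}$, then $j$ integrations by parts give $|\hat U_k(\xi)|\lesssim_jW^{-j}$. The integral vanishes for $k\notin\cK$, so Poisson summation gives
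\[
\sum_{k\in\cK}\hat U_k(\xi)=t\,a(0)\sum_{l\in\Z}\hat\Theta(l)\,\hat a(\xi_1-lt^{-1/2}).
\]
This is $O_j(W^{-j})$ when $\dist(\xi_1,t^{-1/2}\Z)\ge W$. In both cases $|\xi_1|\ge W$, so \eqref{eq:F0} controls $F_\emptyset$. As $W$ is a fixed positive power of $1/t$, the claims follow by taking $j$ large.
\end{proof}

\section{From the regularizer to a Parseval frame}\label{app:frame}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $m$, and let $\cR$ and $\Omega$ be as in Section~\ref{sec:upper}. Let $\cH$ be the space of trigonometric polynomials of degree at most $N$ in each variable, and let $\cH_\R$ be the subspace of real ones.

Since $\cR$ is a translation invariant seminorm, the Fej\'er mean $f_N\in\cH_\R$ of $f\in\cE$ satisfies $\cR(f_N)\le\cR(f)$. Its samples differ from those of $f$ by $O_m(1/N)$, uniformly in $f$. We fix $N$ so large that correcting these coefficients gives $f'\in\cH_\R$ with
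\[
V_\Omega f'=V_\Omega f,\qquad\cR(f')\le\cR(f)+\alpha/2 .
\]

A Euclidean norm is a constant multiple of the spherical average of $|\langle\cdot,\theta\rangle|$. Hence each term of \eqref{eq:R}, restricted to $\cH_\R$, has the form $\int|\langle g,\varphi\rangle|\,d\pi(\varphi)$ for a finite, compactly supported measure $\pi$ on $\cH_\R$. Given $\varepsilon_1>0$, we approximate these measures by finitely supported ones. This gives $\varphi_1,\dots,\varphi_L\in\cH_\R$ with
\[
\Big|\sum_l|\langle g,\varphi_l\rangle|-\cR(g)\Big|\le\varepsilon_1\|g\|_2,\qquad g\in\cH_\R .
\]

Let $\lambda=\varepsilon_1^{-1}\sqrt{\dim\cH}$. Take $n$ copies of each vector $\lambda\varphi_l/n$, with $n$ so large that the frame operator $T$ of this family satisfies $T\le\mathrm{Id}$. Add the vectors $(\mathrm{Id}-T)^{1/2}e_j$, where $\{e_j\}$ is an orthonormal basis of $\cH_\R$. The result is a Parseval frame for $\cH$, consisting of real functions, and
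\begin{equation}\label{eq:approx}
\big|\lambda^{-1}\|Dg\|_1-\cR(g)\big|\le2\varepsilon_1\|g\|_2,\qquad g\in\cH_\R .
\end{equation}

Let $g$ solve the noiseless problem \eqref{eq:l1}. As $\Omega$ is symmetric, $\operatorname{Re}g$ is feasible, and $\|D\operatorname{Re}g\|_1<\|Dg\|_1$ unless $g$ is real. So $g$ is real. Every real feasible function $g'$ has the same mean as $f$, and the lower bound on the symbol of $S$ gives $\|g'\|_2\le2+C\alpha^{-2}\cR(g')$. Moreover, $\cR$ is bounded on $\cE$. Thus, if $\varepsilon_1$ is small enough in terms of $m$, then \eqref{eq:approx} and $\|Dg\|_1\le\|Df'\|_1$ imply
\[
\cR(g)\le\cR(f')+\alpha/2\le\cR(f)+\alpha .
\]
Theorem~\ref{thm:R} now gives $\|g-f\|_2\le Cm^{-3/4+3\varepsilon/4}\le m^{-3/4+\varepsilon}$ for large $m$.
\end{proof}

\end{document}
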